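\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Principal-Agent Problems:\\ Optimal Dependence on the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic principal-agent model of Gan, Majumdar, Mandal and Radanovic. A principal commits to a history-dependent policy for a finite-horizon interaction with a far-sighted agent, and private information is revealed in hindsight. Their main theorem computes an $\epsilon$-optimal, exactly incentive compatible policy in time polynomial in $1/\epsilon$. In the same cost model, we compute one in time $\tO(\epsilon^{-1/2})$, where $\tO$ hides a polynomial in the input length. The error may even be relative, apart from an exponentially small additive term.

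We also treat any constant number $n$ of agents, with a tolerance $\delta_0$ for the principal's value and a tolerance $\delta_i$ for the incentives of agent $i$. The running time is $\tO(\prod_{i\ne m}\delta_i^{-1/2})$, where $\delta_m$ is the smallest tolerance. Under the Strong Exponential Time Hypothesis, the dependence on the accuracy is optimal in both results, for every fixed polynomial relation among the tolerances.
\end{abstract}

\section{Introduction}

A decision maker must often act through others, who hold private information and pursue their own interests. When the relationship lasts, she can pay for cooperation with promises about the future. Good policies then depend on the entire history, which makes them difficult to compute.

Gan, Majumdar, Mandal and Radanovic \cite{GMMR} gave a general model of such relationships. It contains sequential information design, sequential mechanism design, and stochastic games with commitment. Under \emph{hindsight observability}, they showed that an $\epsilon$-optimal policy that is exactly incentive compatible (IC) can be computed in time polynomial in the size of the model and $1/\epsilon$. Their algorithm solves on the order of $1/\epsilon$ linear programs (LPs), each with up to order $1/\epsilon$ constraints. They also noted that a constant number of agents can be handled if IC is only approximate.

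In this paper we determine the dependence on the accuracy, for one agent and for several.

\subsection{Our Results}

Let $V^*$ be the principal's optimal value. Our first result (Theorem~\ref{thm:one}) concerns one agent. In time $\tO(\epsilon^{-1/2})$ we construct an exactly IC policy of value at least $(1-\epsilon)V^*-\tau$. The time depends only polylogarithmically on $1/\tau$, and each later evaluation of the policy takes time $\tO(1)$. Thus the main theorem of \cite{GMMR} is improved in its running time, in the type of its error, and in the cost of using the policy.

As in \cite{GMMR}, this bound charges an LP according to its dimensions. It also holds in bit operations for information design and mechanism design. In general, the bit cost has a further factor polynomial in the length of the agent's minimax values. The earlier algorithm computes these numbers too, and no algorithm is polynomial in bit operations on all instances unless $\mathrm{PosSLP}\in\mathrm{P}$ (Appendix~\ref{app:threat}).

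Our second result (Theorem~\ref{thm:many}) concerns $n$ agents and always holds in bit operations. The principal may lose $\delta_0$, and agent $i$ may gain $\delta_i$ by deviating. The running time is $\tO(\Gamma)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\prod_{i\in\{0,\dots,n\}\setminus\{m\}}\delta_i^{-1/2},\qquad \delta_m=\min_i\delta_i .
\end{equation}
Any one tolerance can therefore be exponentially small. With $\delta_0=\epsilon$ and a common incentive tolerance $\delta\le\epsilon$, the bound is $\tO(\epsilon^{-1/2}\delta^{-(n-1)/2})$.

Finally, we show that time $\tO(\Gamma^{1-\gamma})$ for a constant $\gamma>0$ would refute the Strong Exponential Time Hypothesis (SETH), even in games without private observations (Theorem~\ref{thm:lower}). We do not optimize the polynomial factors in the size of the model.

\subsection{Related Work}

Besides \cite{GMMR}, three works are closest to ours. Bernasconi et al.\ \cite{BCMM} compute approximately IC policies for sequential persuasion on a uniform grid of promises. Gan and Majumdar \cite{GM} treat $n$ agents without private observations over an infinite discounted horizon, which we do not consider. Their running time is polynomial in $(\epsilon\delta)^{-(n+1)}$. Zhang, Cheng and Conitzer \cite{ZCC} solve two-player turn-taking games exactly in polynomial time, whereas our hard instances have simultaneous moves. We know of no earlier tight bound for the general model.

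Recursion on value sets goes back to Abreu, Pearce and Stacchetti \cite{APS}, and its Lagrangian form to Marcet and Marimon \cite{MM}. Maximal punishment after a deviation is standard and is used in \cite{BCMM,ZCC}. Related recursions are analyzed in stochastic programming \cite{Lan,ZS}. Those bounds grow polynomially with a Lipschitz constant, which can be exponential here.

The square-root rate for approximating convex functions and bodies is classical \cite{Dudley,Rote}. Query structures of that size are due to Arya, da Fonseca and Mount \cite{AFM}. Herzel et al.\ \cite{Herzel} study approximate Pareto sets in which one objective is exact. We borrow three algorithmic tools. The first is Clarkson's reweighting method \cite{Clarkson}, with deterministic nets as in \cite{BG}. The second is the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR}; see also \cite{PR,EVI}. The third is Minty's parametrization of a monotone map \cite{Minty}. Our lower bound is in the spirit of the SETH bound for Subset Sum \cite{ABHS}, but it reduces directly from satisfiability, by implementing a quadratic scoring rule with incentive constraints.

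\section{Preliminaries}\label{sec:prelim}

There are a principal (player $0$) and a constant number $n$ of agents (players $1,\dots,n$). The case $n=1$ is the model of \cite{GMMR}. An instance $\calM$ has a horizon $H$, states $S$, joint actions $A=\prod_iA^i$, joint observations $\Omega=\prod_i\Omega^i$, transition probabilities $p_h$, and rewards $r_h:S\times A\to[0,1]^{n+1}$. All data are rational, and $q$ is their least common denominator.

Let $o\in S\times A$ consist of the state and the executed joint action of the previous step, with $o=\varnothing$ at the start. Step $h=1,\dots,H$ runs as follows.
\begin{enumerate}
\item \textbf{Observation.} A pair $(s,\omega)\sim p_{h-1}(\cdot\mid o)$ is drawn, and player $i$ sees $\omega^i$.
\item \textbf{Communication.} Each agent privately reports an observation. The principal draws $a\in A$ and privately recommends $a^i$ to agent $i$.
\item \textbf{Action.} The principal plays $a^0$, and at the same time each agent plays any action he likes. Rewards depend on $s$ and the executed actions.
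\item \textbf{Hindsight.} The state, observations, reports, recommendations and actions become public.
\end{enumerate}
The game from step $h$ on depends on the past only through $o$. We call it the \emph{subgame} $(h,o)$.

\subsection{Policies and Incentives}

A policy $\pi$ maps the history $\sigma$, the principal's observation and the reports to a distribution on $A$. An agent \emph{follows} if he reports truthfully and plays as recommended. For a policy in a subgame, $v(\pi)\in[0,H]^{n+1}$ is the vector of expected total rewards when all agents follow. We write $\BR^i(\pi)$ for the most that agent $i$ can obtain when the others follow, and call $\BR^i(\pi)-v^i(\pi)$ his \emph{gain}.

\begin{definition}
A policy is \emph{IC} if every agent's gain is zero. The \emph{inducible value set} $\calV_h(o)$ consists of the vectors $v(\pi)$ of IC policies in $(h,o)$, and $V^*=\max\{v^0:v\in\calV_1(\varnothing)\}$. For $\delta\in(0,1]^{n+1}$, a \emph{$\delta$-solution} is a policy with $v^0\ge V^*-\delta_0$ in which each agent $i$ has gain at most $\delta_i$.
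\end{definition}

For one agent, $V^*$ is the Stackelberg value by the revelation principle \cite{GMMR}. The sets $\calV_h(o)$ are compact. They are nonempty, because the principal can play a fixed action and recommend Bayes--Nash equilibria found by backward induction. By Kuhn's theorem, a strategy with private random memory is equivalent to a policy, whatever the agents do. In particular, IC policies can be mixed, so $\calV_h(o)$ is convex.

\subsection{Threats and One-step Constraints}

The \emph{threat value} of agent $i$ is $u^i_h(o)=\min_\pi\BR^i(\pi)$, with $u^i_{H+1}=0$. Fix $(h,o)$ and write $p(s,\omega)$ for $p_{h-1}(s,\omega\mid o)$. A \emph{plan} consists of a one-step policy $\bar\pi:\Omega\to\Delta(A)$, vectors $z(s,\omega,a)=\bar\pi(a\mid\omega)\,v'(s,\omega,a)$ that encode onward values $v'\in\mathbb R^{n+1}$, and auxiliary numbers $y^i(\theta,\theta',b)\in[0,H]$. Its value is
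\[
v=\sum_{s,\omega,a}p(s,\omega)\big(\bar\pi(a\mid\omega)\,r_h(s,a)+z(s,\omega,a)\big).
\]
Let $C^i(\theta,b)$ be the part of $v^i$ that comes from terms with $\omega^i=\theta$ and $a^i=b$. Suppose instead that agent $i$ observes $\theta$, reports $\theta'$, is told to play $b$, plays $b'$, and is then held to his threat value. The corresponding part of his payoff is
\[
D^i(\theta,\theta',b,b')=\sum_{s,\ \omega:\,\omega^i=\theta}\ \sum_{a:\,a^i=b}p(s,\omega)\,\bar\pi(a\mid\theta',\omega^{-i})\,(r_h^i+u^i_{h+1})(s,b',a^{-i}).
\]
The \emph{constraints of agent $i$}, a variant of those in \cite{GMMR}, require for all $\theta,\theta'\in\Omega^i$ and $b,b'\in A^i$ that
\begin{equation}\label{eq:ic}
\begin{gathered}
y^i(\theta,\theta',b)\ge D^i(\theta,\theta',b,b'),\qquad C^i(\theta,b)\ge y^i(\theta,\theta,b),\\
\textstyle\sum_bC^i(\theta,b)\ge\sum_by^i(\theta,\theta',b).
\end{gathered}
\end{equation}
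They are linear in $(\bar\pi,z,y)$. Backward induction gives
\begin{equation}\label{eq:threat}
u_h^i(o)=\min_{\bar\pi}\sum_\theta\max_{\theta'}\sum_b\max_{b'}D^i(\theta,\theta',b,b').
\end{equation}
This is an LP. Its minimizers form a \emph{threat policy}, which holds agent $i$ to $u_h^i(o)$ in every subgame.

\begin{lemma}\label{lem:step}
\textup{(a)} The first step and the continuation values of an IC policy extend to a plan satisfying \eqref{eq:ic}. Moreover, $v'(s,\omega,a)\in\calV_{h+1}(s,a)$ whenever $p(s,\omega)\bar\pi(a\mid\omega)>0$.

\textup{(b)} Let a plan satisfy the constraints of agent $i$ up to an additive error $\xi\ge0$, with some function $\tilde u$ in place of $u^i_{h+1}$. Let a policy start with $\bar\pi$. Suppose that if all agents follow, its continuation gives agent $i$ value at least $v'^i$ and gain at most $g$. Suppose that if $i$ alone deviates, its continuation has $\BR^i\le\tilde u+g$. Then his gain in the policy is at most $g+2|\Omega||A|\xi$.
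\end{lemma}

\subsection{Running Time}

The notation $\tO$ hides a factor polynomial in the encoding length of $\calM$ and of the accuracy parameters. Its degree may depend on $n$. In the \emph{bit model} we count bit operations on a random-access machine. In the \emph{LP model}, an arithmetic operation has unit cost, and an LP costs a polynomial in its numbers of rows and columns. The proof in \cite{GMMR} counts time in this second way. For $n=1$, let $B$ be the largest encoding length of a threat value.

\section{Computing an Exactly IC Policy}\label{sec:one}

In this section $n=1$ and $\epsilon,\tau\in(0,1)$. The most that the agent can obtain under any policy and any behavior of his own is $U_h(o)$, where $U_{H+1}=0$ and
\[
U_h(o)=\sum_\omega\max_aQ_h(o,\omega,a),\qquad Q_h(o,\omega,a)=\sum_sp_{h-1}(s,\omega\mid o)\,(r^1_h+U_{h+1})(s,a).
\]
A policy with $v^1=U_h(o)$ is therefore IC. For a \emph{promise} $x\in[0,U_h(o)]$, define the \emph{frontier}
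\[
F_h(o,x)=\tau+\max\{v^0:\ v\in\calV_h(o),\ v^1\ge x\}.
\]
It is concave and nonincreasing in $x$. The shift by $\tau$ lets us work with relative errors throughout. Although the constraints \eqref{eq:ic} may have very long coefficients, the frontier has at most singly exponential slope.

\begin{lemma}\label{lem:lip}
Each $F_h(o,\cdot)$ is $L$-Lipschitz, where $L=Hq^{H+1}$.
\end{lemma}

\subsection{Computing the Frontiers}

We approximate $F_h(o,\cdot)$ on its entire domain by a concave piecewise linear function $f_h(o,\cdot)$, starting from $f_{H+1}=\tau$. Given $f_{h+1}$, let $\bar F(x)$ be the value of the following LP over plans:
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\ v^0\quad\text{subject to}\quad&\eqref{eq:ic},\qquad v^1\ge x,\\
&0\le z^1(s,\omega,a)\le\bar\pi(a\mid\omega)\,U_{h+1}(s,a),\\
&0\le z^0(s,\omega,a)\le 2H\,\bar\pi(a\mid\omega),\\
&z^0(s,\omega,a)\le c\,\bar\pi(a\mid\omega)+c'z^1(s,\omega,a).
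\end{aligned}
\end{equation}
The last line holds for every linear piece $x'\mapsto c+c'x'$ of $f_{h+1}((s,a),\cdot)$. These \emph{piece constraints} say that the onward value lies under $f_{h+1}$.

The LP has about $\epsilon^{-1/2}$ constraints and will be solved about $\epsilon^{-1/2}$ times. We must therefore solve it without reading most of it.

\begin{lemma}\label{lem:lp}
Suppose that the pieces of the functions $f_{h+1}$ are stored in sorted arrays, and that \eqref{eq:lp} is feasible and has $N$ piece constraints. Then its lexicographically optimal solution can be found deterministically in time $\tO(\poly(\log N))$ in the LP model.
\end{lemma}

Let $\eta=1/\lceil4H/\epsilon\rceil$ and $K=\lceil\log_2(2HL/(\eta\tau))\rceil$. Note that $K=\tO(1)$.

\begin{framed}
\noindent For $h=H,\dots,1$ and every $o$:
\begin{enumerate}
\item Start with the interval $[0,U_h(o)]$ at depth $0$. Bisect every interval $[x_1,x_2]$ of depth less than $K$ for which
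\[
\bar F\Big(\frac{x_1+x_2}2\Big)-\frac{\bar F(x_1)+\bar F(x_2)}2>\eta\,\bar F(x_2).
\]
\item At each resulting endpoint, round $\bar F$ down to a multiple of $\eta\tau$.
\item Let $f_h(o,\cdot)$ be the upper concave envelope of the rounded points.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:front}
For each $(h,o)$, the LP \eqref{eq:lp} is feasible for all $x\in[0,U_h(o)]$, and the procedure evaluates $\bar F$ at $\tO(\epsilon^{-1/2})$ points. The function $f_h(o,\cdot)$ is nonincreasing, takes values in $[\tau,2H]$, and satisfies
\[
(1-3\eta)^{H+1-h}F_h(o,x)\le f_h(o,x)\le\bar F(x).
\]
\end{lemma}

\subsection{Forward Computation of the Policy}

The policy carries a promise forward. Rounding the promise keeps its encoding short, and rounding it \emph{up} preserves the agent's incentives.

\begin{framed}
\noindent Start with $x=0$ and $o=\varnothing$. In step $h$:
\begin{enumerate}
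\item If the agent has ever deviated, use the threat policy. Otherwise, solve \eqref{eq:lp} for $(h,o,x)$ and use its $\bar\pi$.
\item If the agent has still not deviated and the outcome is $(s,\omega,a)$, set $o=(s,a)$. Set $x$ to $z^1(s,\omega,a)/\bar\pi(a\mid\omega)$, rounded up to a multiple of $4^{-K}U_{h+1}(o)$. (Set $x=0$ if $\bar\pi(a\mid\omega)=0$.)
\end{enumerate}
\end{framed}

The distribution after a given history is obtained by replaying that history.

\begin{theorem}\label{thm:one}
Let $n=1$. In the LP model, a deterministic algorithm running in time $\tO(\epsilon^{-1/2})$ constructs an exactly IC policy $\pi$ with
\[
v^0(\pi)\ge(1-\epsilon)V^*-\tau.
\]
Afterwards, the distribution of $\pi$ at any history, observation and report can be computed in time $\tO(1)$. In the bit model, both bounds hold with an additional factor $\poly(B)$.
\end{theorem}

Using the parameters $\epsilon/(2H)$ and $\tau=\epsilon/2$ gives additive error $\epsilon$ within the same bounds.

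\section{Committing to Several Agents}\label{sec:many}

We now work in the bit model. Fix $\delta$, let $m$ and $\Gamma$ be as in \eqref{eq:Gamma}, and put
\[
\eta_i=\frac{\delta_i}{6H^2|\Omega||A|},\qquad \|w\|=\sum_{i=0}^n\eta_i|w_i|.
\]
Run the recursion \eqref{eq:threat}, rounding down to a multiple of $\eta_i$ at every step. The recursion is monotone and commutes with adding a constant. It therefore yields numbers $0\le\tilde u^i_h\le u^i_h$ and threat policies with $\BR^i\le\tilde u^i_h+H\eta_i$. In this section, \eqref{eq:ic} is read with $\tilde u$ in place of $u$.

\paragraph{Nodes and Oracles.}
We store policies as \emph{nodes}. Step $H+1$ has a single node, of value $0$. A node of $(h,o)$ is a lottery over \emph{pure plans}. In a pure plan $\bar\pi$ is deterministic, and each onward value is the value of a specified node of the next subgame. The principal privately draws a pure plan and uses it. If all agents follow, she moves to the specified node. Otherwise she switches to the threat policy against the lowest-numbered deviator. The plan of a node is the average of its pure plans.

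\begin{definition}
A \emph{$k$-oracle} for $(h,o)$ takes a direction $w\in\mathbb Q^{n+1}$. It deterministically returns a node whose value $v$ satisfies $\ip wv\ge\max_{v^*\in\calV_h(o)}\ip w{v^*}-k\|w\|$.
\end{definition}

Our main tool is a version of the accuracy certificates of \cite{NOR}. We include a proof because we need control of the encoding lengths.

\begin{lemma}\label{lem:cert}
Let $R\ge2$, let $X\subseteq[-R,R]^d$ be a box with integer corners, and let $\Phi$ be any map from the rational points of $X$ to rational points of $[-R,R]^d$. With $\poly(d,\log R)$ time and evaluations of $\Phi$, one can find a distribution $\alpha$ on the evaluated points such that
\[
\E_{x\sim\alpha}\ip{\Phi(x)}{x-x'}\le1\qquad\text{for all }x'\in X.
\]
All coordinates of evaluated points, and all probabilities, are multiples of $2^{-\beta}$. Here $\beta=O(\log(dR))$ depends only on $d$ and $R$.
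\end{lemma}

Applying this lemma to the Lagrange multipliers of \eqref{eq:ic} moves an oracle one step back in time.

\begin{lemma}\label{lem:back}
Given $k$-oracles for all subgames at step $h+1$, with $k\le2H-2$, one can implement a $(k+1)$-oracle for $(h,o)$. A query of length $\tO(1)$ takes $\tO(1)$ time and calls. The plan of every returned node satisfies the constraints of agent $i$ up to an error $(k+1)\eta_i$.
\end{lemma}

Using Lemma~\ref{lem:back} recursively would take time exponential in $H$. We therefore replace each oracle by a table. The table is indexed by the \emph{sum} of a direction and the optimal point in that direction, after rescaling both.

\begin{lemma}\label{lem:table}
Given a $k$-oracle for $(h,o)$, with $k\le2H$, one can build a table with $\tO(\Gamma)$ time and calls, all on directions of length $\tO(1)$. The table implements a $(k+1)$-oracle. It answers a query of length $\tO(1)$ in time $\tO(1)$, with a node obtained during its construction.
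\end{lemma}

Alternating the last two lemmas gives the main result of this section.

\begin{theorem}\label{thm:many}
For every constant $n$, a deterministic algorithm constructs a $\delta$-solution in time $\tO(\Gamma)$ in the bit model. Its distribution at any history, observation and reports can be computed within the same bound.
\end{theorem}

The theorem also holds if incentives are required after every history, as in \cite{GM}, both for the benchmark and for the output. We show this at the end of the proof.

\section{A Matching Lower Bound}\label{sec:lower}

SETH \cite{IP} implies that for no $\gamma>0$ can CNF formulas with $N$ variables and $M$ clauses be decided in time $2^{(1-\gamma)N}\poly(N,M)$.

In our reduction the principal announces an assignment bit by bit. She is then shown a random clause and announces an assignment again, this time with a literal of the clause set to true. The game has too few states to compare the two announcements, so the incentive constraints compare them instead. The basic identity is that for numbers $c_j$ with sum $Z$, and for $G_j=-2\sum_{l\ge j}c_l$,
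\begin{equation}\label{eq:square}
\sum_j\big(c_jG_j+c_j^2+2Z^*c_j\big)-(Z^*)^2=-(Z-Z^*)^2 .
\end{equation}
Each summand is known in round $j$ except for $G_j$. We make $G_j$ the future reward of an agent and let the principal quote it. The agent may quit and take the quote, so she cannot overstate it. In this way $\ell$ bits are compared at precision $4^{-\ell}$. Nesting one comparison around the others handles unequal tolerances.

\begin{theorem}\label{thm:lower}
Fix $n\ge1$, positive integers $\alpha_0,\dots,\alpha_n$, and $\gamma>0$. Consider tolerances $\delta_i=4^{-\alpha_it}$ with $t\in\mathbb N$. Under SETH, no deterministic algorithm computes the first-step distribution of a $\delta$-solution in time $\tO(\Gamma^{1-\gamma})$ in the bit model. This holds even if all players observe the state and, for $n=1$, even if $B$ is polynomially bounded.
\end{theorem}

The case $n=1$, $\alpha_0=\alpha_1$ shows that the exponent $1/2$ in Theorem~\ref{thm:one} is optimal, even for additive error and approximate IC.

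\section{Conclusion}

Under SETH, the cost of accuracy in stochastic principal-agent problems with hindsight observability is an inverse square root for every tolerance except the smallest. With one agent, exact IC and relative error leave the exponent at $1/2$. Our hard instances use simultaneous moves. We do not know whether the lower bound persists in pure information design or pure mechanism design.

\appendix

\section{Omitted Proofs}

\subsection{Omitted Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(a) If a continuation reached with positive probability were not IC, an agent could gain by deviating only there. Now set $y^i(\theta,\theta',b)=\max_{b'}D^i(\theta,\theta',b,b')\in[0,H]$. Agent $i$ can secure his threat value against every continuation. If the second constraint in \eqref{eq:ic} failed, he would gain by changing his behavior only after observing $\theta$ and being told $b$. If the third failed, he would gain by changing it only after observing $\theta$, starting with the report $\theta'$.

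(b) Raising $v'^i$ preserves the constraints, so we may assume that it is the actual continuation value. By his behavior after observing $\theta$, the agent collects at most $g\Pr[\omega^i=\theta]$ plus the larger of
\[
\sum_b\max\Big\{C^i(\theta,b),\ \max_{b'}D^i(\theta,\theta,b,b')\Big\}\qquad\text{and}\qquad\max_{\theta'}\sum_b\max_{b'}D^i(\theta,\theta',b,b').
\]
The first expression covers a truthful report and the second a false one. By \eqref{eq:ic}, both are at most $\sum_bC^i(\theta,b)+2|A|\xi$. Summing over $\theta$ proves the bound.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:one}}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
By induction, every $Q_h(o,\omega,a)$ is a multiple of $q^{-(H+1)}$. Call a recommendation $a$ a \emph{mistake} if it does not maximize $Q_h(o,\omega,\cdot)$. For any policy $\pi$ in $(h,o)$, telescoping gives
\begin{align*}
U_h(o)-v^1(\pi)&=\E\sum_{l\ge h}\frac{\max_aQ_l(o_{l-1},\omega_l,a)-Q_l(o_{l-1},\omega_l,a_l)}{p_{l-1}(\omega_l\mid o_{l-1})}\\
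&\ge q^{-(H+1)}\Pr[\text{a mistake occurs}].
\end{align*}
Obtain $\pi'$ by replacing every mistake with a maximizer. Then $v^1(\pi')=U_h(o)$, so $\pi'$ is IC. The two policies can be coupled to agree until the first mistake. Hence $v^0(\pi')\ge v^0(\pi)-L(U_h(o)-v^1(\pi))$.

It follows that every chord of $F_h(o,\cdot)$ ending at $U_h(o)$ has slope at least $-L$. By concavity, so does every chord. The function is also nonincreasing, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $d$ be the number of variables. Order solutions by objective value and break ties lexicographically. The constraints other than the piece constraints define a bounded region, and we always keep them. By Helly's theorem, some set $I$ of at most $d$ piece constraints gives the same optimum as the full LP.

The piece constraints form one sorted family for each $(s,\omega,a)$. Give each constraint weight $1$ and repeat the following round. In every family, select $O(d)$ weighted quantiles, so that each interval of unselected constraints has at most a $1/(2d)$ fraction of the family's weight. Solve the LP with the selected constraints. If its optimum violates no piece constraint, stop. Otherwise double the weights of the violated constraints.

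The violated constraints in a family form an interval. Indeed, if $\bar\pi(a\mid\omega)=0$, then $z(s,\omega,a)=0$ and none is violated. Otherwise, evaluate the successive lines at $z^1/\bar\pi$. By concavity, their values decrease up to the piece containing this point and increase afterwards. The interval can therefore be found by binary search. It contains no selected constraint, so a round multiplies the total weight by at most $1+1/(2d)$.

Every round but the last violates a member of $I$, since an optimum of a relaxation that satisfies $I$ is the true optimum. After $t$ such rounds we have $2^{t/d}\le Ne^{t/(2d)}$, so $t=O(d\log N)$. The weights in each family are constant on $O(t)$ intervals. They can thus be stored, and their quantiles found, in time $\poly(d,\log N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:front}]
We use backward induction, with the sharper upper bound $f_h\le H+1-h+\tau$. Let $\lambda=(1-3\eta)^{H-h}$, so that $f_{h+1}\ge\lambda F_{h+1}$. Write $F$ and $f$ for the functions at $(h,o)$.

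Take an IC policy attaining $F(x)$, and its plan from Lemma~\ref{lem:step}(a). Replace each $v'^0$ by the value of $f_{h+1}$ at $v'^1$. The result is feasible for \eqref{eq:lp}. On outcomes of positive probability, the new onward value is at least $\lambda(v'^0+\tau)$. Since rewards are nonnegative, $\bar F(x)\ge\lambda F(x)$.

The function $\bar F$ is concave and nonincreasing, because $x$ appears only on the right-hand side of the constraint $v^1\ge x$. It takes values in $[\tau,H+1-h+\tau]$. Since $1/\eta$ is an integer, rounding preserves the lower bound $\tau$. Thus $f$ is nonincreasing and $\tau\le f\le\bar F$.

\emph{Accuracy.} Let $x$ lie in a final interval $[x_1,x_2]$. Suppose first that its depth is less than $K$. The difference between $\bar F$ and its chord is concave and vanishes at both ends, so it is at most twice its value at the midpoint. Hence
\[
f(x)\ge\bar F(x)-2\eta\bar F(x_2)-\eta\tau\ge(1-3\eta)\bar F(x)\ge(1-3\eta)\lambda F(x).
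\]
If the depth is $K$, Lemma~\ref{lem:lip} gives $F(x_2)\ge F(x)-LH2^{-K}\ge(1-\eta)F(x)$. Therefore
\[
f(x)\ge f(x_2)\ge(1-\eta)\bar F(x_2)\ge(1-\eta)^2\lambda F(x).
\]

\emph{Number of evaluations.} Fix a depth and a power of two $\rho$. List from left to right the $J$ bisected intervals of this depth with $\bar F(x_2)\in(\rho,2\rho]$. In each of them, the drop of $\bar F$ on the second half exceeds its drop on the first half by more than $2\eta\rho$. Drops on intervals of equal length are nonnegative and nondecreasing from left to right. So the drop on the second half of the $j$th interval exceeds $2j\eta\rho$.

The intervals $2,\dots,J$ together have a drop of less than $\rho$. Hence $\sum_{j=2}^J2j\eta<1$ and $J=O(\eta^{-1/2})$. There are $K$ depths and $O(\log(2H/\tau))$ relevant values of $\rho$, which gives the stated count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
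We show by backward induction that the policy started at $(h,o)$ with promise $x\in[0,U_h(o)]$ is IC and satisfies
\[
v^1\ge x,\qquad v^0+\tau\ge(1-\eta)^{H+1-h}f_h(o,x).
\]
Each rounded onward promise lies between $z^1/\bar\pi$ and $U_{h+1}$. By induction it is kept by an IC continuation. Thus $v^1\ge x$, and Lemma~\ref{lem:step}(b) with $\xi=g=0$ shows that the policy is IC.

The function $f_{h+1}$ is linear between consecutive multiples of $2^{-K}U_{h+1}$ and has values in $[\tau,2H]$. Rounding a promise therefore lowers it by at most $2H2^{-K}\le\eta\tau$, which is at most an $\eta$ fraction of its value. Consequently $v^0+\tau\ge(1-\eta)^{H+1-h}\bar F(x)$. Since $\bar F\ge f_h(o,\cdot)$, the induction is complete. At the root, Lemma~\ref{lem:front} now gives
\[
v^0+\tau\ge(1-\eta)^H(1-3\eta)^H(V^*+\tau)\ge(1-\epsilon)V^*.
\]

The threat policy is obtained from polynomially many LPs \eqref{eq:threat}. The frontiers require $\tO(\epsilon^{-1/2})$ applications of Lemma~\ref{lem:lp}, together with planar convex hulls of that total size. Evaluating the policy requires at most $H$ applications. Each rounding is a binary search with $\tO(1)$ comparisons.

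All breakpoints, stored values and promises have $\tO(1)$ bits, because they lie on the stated grids. Thus every LP that we solve has coefficients of $\tO(B)$ bits, and lengths do not accumulate over time steps. This gives the bounds in the bit model.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:many}}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $\zeta=2^{-\beta}<1/(2dR)$. For $x\in X\cap\zeta\mathbb Z^d$, let $\tilde\Phi(x)$ be $\Phi(x)$ rounded towards zero to $\zeta\mathbb Z^d$. Consider the polyhedron of points $x'\in X$ such that
\[
\ip{\tilde\Phi(x)}{x-x'}\ge\tfrac12\qquad\text{for all }x\in X\cap\zeta\mathbb Z^d.
\]
Every $x'\in X$ violates the inequality of the grid point obtained by rounding it down. So the polyhedron is empty, and one evaluation of $\Phi$ provides a separation oracle.

The ellipsoid method decides emptiness from a separation oracle in time polynomial in the dimension and the encoding length of an inequality \cite[Theorem~6.4.1]{GLS}. Here it makes $N=\poly(d,\beta,\log R)$ calls. The same run is valid for the polyhedron defined by $X$ and the returned inequalities, so that polyhedron is empty as well. By the minimax theorem, some distribution on the evaluated points satisfies $\E\ip{\tilde\Phi(x)}{x-x'}\le1/2$ for all $x'\in X$. We find it by an LP.

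Replacing $\tilde\Phi$ by $\Phi$ adds at most $2dR\zeta$. Rounding the probabilities to multiples of $\zeta$, while preserving their sum, adds at most $4NdR^2\zeta$. For a sufficiently large $\beta=O(\log(dR))$, these terms total at most $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:back}]
We may assume that $w\neq0$ and normalize to $\|w\|=1$. Let $\mathrm{opt}=\max_{v\in\calV_h(o)}\ip wv$. Write the constraints \eqref{eq:ic} of all agents as $\phi_j(P)\ge0$ for $j=1,\dots,J$, where $P$ is a plan and constraint $j$ belongs to agent $i(j)$. By Lemma~\ref{lem:step}(a) and $\tilde u\le u$, there is a plan $P^*$ that satisfies them and has $\ip w{v(P^*)}=\mathrm{opt}$. Its onward values are inducible on all outcomes of positive probability.

For $\mu\ge0$, consider the Lagrangian $\ip w{v(P)}+\sum_j\mu_j\phi_j(P)$. The coefficient of $z(s,\omega,a)$ in it has the form $p(s,\omega)w_{\omega,a}$. Here $w_{\omega,a}$ is $w$ plus some of the vectors $\mu_je_{i(j)}$, each taken at most once, and $e_i$ denotes a unit vector. Thus
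\[
\|w_{\omega,a}\|\le1+\sum_j\mu_j\eta_{i(j)}.
\]
For every $(s,\omega,a)$, query the oracle of $(h+1,(s,a))$ at $w_{\omega,a}$, and use its answer as the onward value. Making these replacements in $P^*$ lowers the Lagrangian by at most $k(1+\sum_j\mu_j\eta_{i(j)})$, because the weights $p(s,\omega)\bar\pi(a\mid\omega)$ sum to one.

With these onward values fixed, maximize the Lagrangian over $\bar\pi$ and $y$. This amounts to choosing a best $a$ for each $\omega$, and a value in $\{0,H\}$ for each coordinate of $y$. Call the resulting pure plan $P_\mu$, and set $\Phi_j(\mu)=\phi_j(P_\mu)+k\eta_{i(j)}$. We have shown that
\[
\ip w{v(P_\mu)}+\ip{\Phi(\mu)}\mu\ge\mathrm{opt}-k.
\]

Apply Lemma~\ref{lem:cert} on $[0,\Lambda]^J$ with $\Lambda=\lceil3H/\eta_m^2\rceil$, noting that $|\Phi_j|\le(|A|+1)H$. Return the node that draws $P_\mu$ with $\mu\sim\alpha$. If $\bar P$ is its plan and $\bar\Phi=\E_\alpha\Phi(\mu)$, then
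\[
\ip w{v(\bar P)}+\ip{\bar\Phi}{\mu'}\ge\mathrm{opt}-k-1\qquad\text{for all }\mu'\in[0,\Lambda]^J.
\]
Taking $\mu'=0$ gives the guarantee of a $(k+1)$-oracle. Next, $\ip w{v(\bar P)}-\mathrm{opt}\le H/\eta_m$ and $k+1\le2H$. Taking $\mu'=\Lambda e_j$ therefore gives $\bar\Phi_j\ge-3H/(\eta_m\Lambda)\ge-\eta_m$. By linearity, $\phi_j(\bar P)\ge-(k+1)\eta_{i(j)}$.
\end{proof}

The proof of Lemma~\ref{lem:table} rests on the following claim, in which $|\cdot|$ is the Euclidean norm.

\begin{claim}\label{clm:table}
Let $X=\prod_{i=1}^n[0,T_i]$ and $Y=\prod_{i=1}^n[-T_i,T_i]$ for positive integers $T_i$. Let $f$ be a maximum of affine functions with gradients in $Y$. Suppose that an oracle returns, for $x\in X$, an affine function $\ell_x$ with gradient $g_x\in Y$ and $\ell_x(x)\ge f(x)$. Then $\prod_iT_i\cdot\poly(\log(2\max_iT_i))$ calls suffice to build a table with the following property. Given $x'\in X$, it returns a stored $\ell_x$ with $\ell_x(x')\ge f(x')-2-n/4$, in time polynomial in the encoding lengths of the numbers involved.
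\end{claim}

\begin{proof}
For each integer point $z\in\prod_i[-T_i,2T_i]$, apply Lemma~\ref{lem:cert} on $X$ to the map $x\mapsto g_x+x-z$. Store the resulting distribution $\alpha_z$, its mean $\bar x_z$, and the functions $\ell_x$ for $x$ in its support.

Given $x'$, let $z(y)=\lfloor x'+y\rfloor$ for $y\in Y$. Apply Lemma~\ref{lem:cert} on $Y$ to the map $y\mapsto\bar x_{z(y)}-x'$, which is evaluated by a table lookup. This gives a distribution $\alpha'$. Among the functions stored at $z(y)$ for $y$ in the support of $\alpha'$, return one that is largest at $x'$.

Let $g^*\in Y$ be a subgradient of $f$ at $x'$. Since $\ell_x(x)\ge f(x)\ge f(x')+\ip{g^*}{x-x'}$, for $z=z(y)$ we have
\begin{align*}
f(x')-\ell_x(x')&\le\ip{g_x-g^*}{x-x'}\\
&=\ip{g_x+x-z}{x-x'}+\ip{y-g^*}{x-x'}\\
&\qquad+\big(\ip{z-x'-y}{x-x'}-|x-x'|^2\big).
\end{align*}
The last bracket is at most $|z-x'-y|^2/4\le n/4$. Draw $y\sim\alpha'$ and then $x\sim\alpha_{z(y)}$. The first term has expectation at most $1$, by the choice of $\alpha_z$. The second has expectation $\E\ip{\bar x_{z(y)}-x'}{y-g^*}\le1$, by the choice of $\alpha'$. The returned function is at least as good as this average.
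\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
We treat the $2^{n+1}$ orthants separately. After reflecting coordinates, we have $w\ge0$, and all value vectors lie in $[-H,H]^{n+1}$. On this orthant the function
\[
f(w)=\max_{v\in\calV_h(o)}\ip wv-k\|w\|
\]
is a maximum of linear functions with coefficients in $[-2H,2H]$, because $k\eta_i\le H$. The given oracle returns $v$ with $\ip wv\ge f(w)$. For $\|w\|=1$, we must return $v$ with $\ip wv\ge f(w)-1$.

First raise $w_m$ to $\max\{w_m,1/(6H)\}$. This changes $f(w)-\ip wv$ by at most $1/2$ for every $v$. Then scale $w$ by a factor in $(1/2,1]$, so that $w_m$ becomes a power of two $\rho\in(1/(12H),1/\eta_m]$. It now suffices to achieve error $1/4$ on the directions with $w_m=\rho$ and $0\le w_i\le1/\eta_i$ for $i\ne m$. There are $O(\log(H/\eta_m))$ possible values of $\rho$.

Fix $\rho$. Put $\kappa=8+n$ and $T_i=\lceil\sqrt{2\kappa H/\eta_i}\,\rceil$, and substitute $w_i=x_i/(T_i\eta_i)$ with $x_i\in[0,T_i]$ for $i\ne m$. As functions of $x$, both $\kappa\ip wv$ and the affine functions defining $\kappa f$ have $i$th partial derivative at most $2\kappa H/(T_i\eta_i)\le T_i$ in absolute value. Claim~\ref{clm:table} applies to $\kappa f$ and gives error $(2+n/4)/\kappa=1/4$. Finally, $\prod_{i\ne m}T_i=\tO(\Gamma)$, and Lemma~\ref{lem:cert} bounds the length of the directions used.
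\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Step $H+1$ has a trivial $0$-oracle. For $h=H,\dots,1$ and every $o$, apply Lemma~\ref{lem:back} and then Lemma~\ref{lem:table}. This gives a table that is a $2(H+1-h)$-oracle for $(h,o)$. Query the table of $(1,\varnothing)$ at $e_0$. The returned node has $v^0\ge V^*-2H\eta_0\ge V^*-\delta_0$.

Let $g_h$ be the largest gain of agent $i$ in a node created at step $h$, so that $g_{H+1}=0$. If all agents follow, the continuation is a mixture of nodes, and his gain in it is at most $g_{h+1}$. If he alone deviates, he obtains at most $\tilde u^i_{h+1}+H\eta_i$. Apply Lemma~\ref{lem:step}(b) with $g=g_{h+1}+2H\eta_i$ and $\xi=2H\eta_i$. It gives
\[
g_h\le g_{h+1}+6H|\Omega||A|\eta_i=g_{h+1}+\delta_i/H.
\]
Hence his gain is at most $\delta_i$ in every node.

We next check the encoding lengths. All lotteries use multiples of $2^{-\beta}$ for one common $\beta=\tO(1)$. The node values therefore have the common denominator $(2^\beta q)^{H+1}$. Building a table queries directions of length $\tO(1)$. Lemma~\ref{lem:back} turns these into directions of length $\tO(1)$, which are answered from existing tables. The total time, and the number of nodes, are thus $\tO(\Gamma)$.

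It remains to evaluate the equivalent history-dependent policy. After a deviation, we use the stored threat policy. Otherwise we compute the conditional distribution of the current node, given the history, by a forward pass over the nodes. The unnormalized weights are multiples of $2^{-\beta H}$, so this takes time $\tO(\Gamma)$. If the history contains a recommendation of probability zero, we restart after it from a fixed node of the next subgame. No behavior of the agents reaches such a history.

\emph{Incentives after every history.} Redefine $\calV_h(o)$ using policies that are IC after every history, and let $u_h^i(o)=\min\{v^i:v\in\calV_h(o)\}$. Lemma~\ref{lem:step}(a) holds with the same proof. As the threat against agent $i$, use the node that the $k$-oracle of the next subgame returns for $-e_i$. If its value is $v$, put $\tilde u^i=\max\{0,v^i-k\eta_i\}$. Then $\tilde u^i\le u^i$, and the threat has $\BR^i\le\tilde u^i+2H\eta_i+g_{h+1}$. This is the bound used above. Every continuation of the output is now a mixture of nodes, so agent $i$ has gain at most $\delta_i$ after every history.
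\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a formula with $N$ variables and $M$ nonempty clauses. Fix an index $m$ with $\alpha_m$ largest. Let $I=\{0,\dots,n\}\setminus\{m\}$ and $\kappa=1000nM$, and put $\ell_i=\alpha_it-\lceil\log_4\kappa\rceil$. Choose the least $t$ such that all $\ell_i\ge1$ and $\sum_{i\in I}\ell_i\ge N$. Then
\[
4^{-\ell_i}\ge\kappa\delta_i,\qquad\Gamma\le2^N\poly(M).
\]
Add dummy variables and divide the variables into blocks of sizes $\ell_i$, $i\in I$.

We use rewards in $[-16,16]$ and convert them by $r\mapsto(r+16)/32$. All plays have the same length. In the original units, the tolerances therefore become $32\delta_i$. Rewards that are not specified are zero.

\paragraph{Chains.}
For each $i\in I$ there is a \emph{chain} of rounds $j=0,\dots,2\ell_i$. Its \emph{first half} consists of rounds $0,\dots,\ell_i$. Round $j$ has an increment $c_j$, given by
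\[
c_0=1,\qquad c_j=x_j2^{-j},\qquad c_{\ell_i+j}=(1-x'_j)2^{-j}\qquad(1\le j\le\ell_i).
\]
The bits $x$ and $x'$ are two assignments to block $i$. Let $Z=\sum_jc_j\le3$ and $Z^*=2-2^{-\ell_i}$. Then $Z-Z^*=\sum_j(x_j-x_j')2^{-j}$. This is zero if $x=x'$, and at least $2^{-\ell_i}$ in absolute value otherwise.

Each chain has a \emph{guard} and a \emph{payee}. For $i\ne0$, the guard is agent $i$ and the payee is player $m$. Chain $0$ exists only if $m\ne0$; its guard is agent $m$ and its payee is the principal. Thus each agent guards exactly one chain.

A round has two steps. In the first, the principal chooses the bit of the round, if there is one. In the second, she chooses $d_j\in\{-6,0\}$ while the guard simultaneously stays or quits.
\begin{itemize}
\item If he stays, he receives $-2c_j$. The payee receives $c_jd_j+c_j^2+2Z^*c_j$, reduced by $(Z^*)^2$ if $j=0$.
\item If he quits, he receives $d_j$ and the payee receives $-16$. Play continues, but this chain pays nothing further, and the guard receives nothing further from any chain.
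\end{itemize}
In chain $i$, the rewards of player $m$ are multiplied by $R_i=\delta_m/\delta_i\le1$.

\paragraph{The Game.}
Let $\Delta=\kappa\delta_0/M=1000n\delta_0\le1$. In the first step the principal either \emph{stops}, receives $-\Delta/2$ and moves to an absorbing state, or \emph{enters}. If she enters, the following take place in order:
\begin{enumerate}
\item the first half of chain $0$, if it exists, and then the first halves of the other chains;
\item a uniformly random clause is drawn, and the principal selects one of its literals;
\item the second halves of the other chains, and then the second half of chain $0$.
\end{enumerate}
In stage~3, the bit $x'_j$ of the selected variable is forced to make the literal true. The state records the current round and increment, the clause and literal, and the set of agents who have quit. All players observe it. The instance has size polynomial in $N$ and $M$.

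\paragraph{Lower Bounds on $V^*$.}
Stopping is IC, so $V^*\ge-\Delta/2$. Suppose that the formula is satisfiable. The principal enters, uses one satisfying assignment for both $x$ and $x'$, and selects a true literal. All increments are then deterministic. She always recommends staying, and she draws the $d_j$ independently with mean $-2\sum_{l\ge j}c_l\in[-6,0]$.

By \eqref{eq:square}, every chain pays its payee zero in expectation. In every round, therefore, the guard expects the same total from quitting as from staying to the end. This includes agent $m$ in chain $0$: the other chains lie either entirely in his future, where they are worth zero, or entirely in his past. The policy is IC, so $V^*\ge0$.

\paragraph{An Upper Bound for $\delta$-solutions.}
Fix a $\delta$-solution and consider a play in which all agents follow. It may contain recommended quits. In chain $i$, let $G_j\le0$ be the unscaled total that the chain pays its guard from round $j$ on. Let $Y_i$ be the unscaled total that it prescribes for its payee, whether or not he still collects it. Let $L_i=(Z-Z^*)^2$ if the guard never quits, and $L_i=1$ otherwise. Write $\sum'$ for a sum over the rounds before the guard quits, or over all rounds if he never does. Then
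\begin{equation}\label{eq:path}
Y_i\le-L_i+\sum\nolimits'c_j(d_j-G_j).
\end{equation}
Without a quit, this is an equality by \eqref{eq:square}. With a quit, it follows from $G_j\le0$, the bound $\sum_j(c_j^2+2Z^*c_j)\le15$, and the penalty $16$.

For a round in which the guard stays, let $g_j$ be the reward he would have received by quitting, minus his actual total reward from that round on. Let $\lambda_j\ge0$ be weights that he knows when he moves in round $j$, with $\sum'\lambda_j\le\Lambda$ on every play. If the guard is agent $i'$, then
\begin{equation}\label{eq:stop}
\E\sum\nolimits'\lambda_jg_j\le32\Lambda\delta_{i'}.
\end{equation}
To see this, let him draw a uniform number in $[0,\Lambda)$, follow until the running sum of the weights first exceeds it, and quit in that round. This deviation increases his expected reward by exactly $\E\sum'\lambda_jg_j/\Lambda$.

In a chain $i\ne0$ we have $g_j=d_j-G_j$. We distinguish two cases.

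\emph{Case $m=0$.} On entering, the principal receives $\sum_iR_iY_i$, where $R_i=\delta_0/\delta_i$. Put $\mathcal L=\sum_iR_iL_i$. By \eqref{eq:path}, and by \eqref{eq:stop} with $\Lambda=3$, her reward is at most $-\mathcal L$ plus a term of expectation at most $96n\delta_0$.

\emph{Case $m\ne0$.} If agent $m$ stays throughout the first half of chain $0$, let $W\in[1,2]$ be the sum of the increments in that half. Otherwise let $W=0$. The other chains pay him $\sum_{i\in I\setminus\{0\}}R_iY_i$ in the former event and nothing in the latter. This amount is part of his future exactly in the first half of chain $0$. Hence, in chain $0$,
\[
\sum\nolimits'c_j(d_j-G_j)=\frac{\delta_0}{\delta_m}\sum\nolimits'c_jg_j+W\sum_{i\in I\setminus\{0\}}\frac{\delta_0}{\delta_i}Y_i.
\]
Put $\mathcal L=L_0+W\sum_{i\in I\setminus\{0\}}(\delta_0/\delta_i)L_i$. Applying \eqref{eq:path} to every chain bounds the principal's reward by
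\[
Y_0\le-\mathcal L+\frac{\delta_0}{\delta_m}\sum\nolimits'_{\text{chain }0}c_jg_j+\sum_{i\in I\setminus\{0\}}\frac{\delta_0}{\delta_i}\sum\nolimits'_{\text{chain }i}Wc_jg_j.
\]
The number $W$ is public before the other chains begin. So \eqref{eq:stop} applies with $\Lambda=3$ to chain $0$ and with $\Lambda=6$ to the others. The terms after $-\mathcal L$ have total expectation at most $192n\delta_0$.

In both cases $\mathcal L\ge0$. Suppose that the first assignment falsifies the drawn clause. Then $x\ne x'$ in some block $i$, so $L_i\ge4^{-\ell_i}\ge\kappa\delta_i$. This implies $\mathcal L\ge\kappa\delta_0$. (If $W=0$, use $L_0=1$ instead.) For an unsatisfiable formula, this event has probability at least $1/M$ conditional on entering. Thus $\E[\mathcal L\mid\text{enter}]\ge\Delta$.

\paragraph{Deciding the Formula.}
Let $\rho$ be the probability that the $\delta$-solution enters. Its value satisfies
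\begin{align*}
-32\delta_0&\le v^0\le-(1-\rho)\Delta/2+192n\delta_0&&\text{if the formula is satisfiable},\\
-\Delta/2-32\delta_0&\le v^0\le-(1-\rho)\Delta/2-\rho\Delta+192n\delta_0&&\text{otherwise}.
\end{align*}
Since $\Delta=1000n\delta_0$, the first line gives $1-\rho\le0.448$ and the second gives $\rho\le0.448$. The formula is therefore satisfiable if and only if $\rho>1/2$. An algorithm with running time $\tO(\Gamma^{1-\gamma})$ would decide it in time $2^{(1-\gamma)N}\poly(N,M)$, contrary to SETH.

Finally, let $n=1$. The agent is then only a guard, and $d_j=-6$ is a dominant choice for minimizing his reward. The threat values are obtained from the rewards by additions along plays, minima, maxima and one average over the clauses. Hence $B$ is polynomially bounded.
\end{proof}

\section{Additional Discussion about the Length of Threat Values}\label{app:threat}

Let $n=1$. The algorithm of \cite{GMMR} preserves the range of the agent's inducible values exactly and stores a vertex that minimizes his value. That minimum is $u^1_h(o)$. In the bit model, its running time therefore also depends on $B$.

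The length $B$ is polynomial in the two main special cases. In information design, the principal has a single action. The agent can ignore recommendations, so a constant recommendation attains the minimum in \eqref{eq:threat}. In mechanism design, the agent has a single action. He can always send a fixed report, so the minimum is attained by a deterministic one-step policy that ignores reports. In both cases, \eqref{eq:threat} reduces to expectations and finite maxima or minima. All threat values are then multiples of $q^{-(H+1)}$.

In general, exact IC meets a numerical obstacle. The problem PosSLP asks whether an integer given by an arithmetic circuit is positive. Asadi and Chatterjee \cite[Theorem~4.1]{AC} show that it is PosSLP-hard to decide whether an acyclic concurrent reachability game has value at least $1/2$.

Given such a game, let the agent first choose \emph{in} or \emph{out}. Choosing \emph{in} pays him $1/2$ and the principal $1$. Choosing \emph{out} pays the principal nothing and starts the game, with the principal as the reachability player. The agent then receives $1$ if the target is avoided, so his threat value there is one minus the value of the game.

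If that value is at least $1/2$, then $V^*=1$, and every IC policy within $1/3$ of optimal recommends \emph{in} with probability at least $2/3$. Otherwise no IC policy recommends \emph{in}. Computing a $1/3$-optimal, exactly IC policy in polynomially many bit operations on all instances would thus put PosSLP in P. Theorem~\ref{thm:many} avoids this obstacle: for every one-agent instance, it gives an $\epsilon$-optimal policy with gain at most $2^{-k}$ in $\tO(\epsilon^{-1/2}\poly(k))$ bit operations.

\end{document}
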